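# The nonsmooth Morse-Sard theorem for subanalytic functions from a single curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis and Lewis proved that a subanalytic function which is continuous on its closed domain is constant on each connected component of its set of lower critical points, and has countably many lower critical values. We derive their theorem from one application of the curve selection lemma. The proof uses no stratification, no family of curves, no subdifferential calculus and no form of the classical Sard theorem. The domain need not be closed, and the countability assertion does not require continuity.

**Key words** Critical point, limiting subdifferential, Morse-Sard theorem, subanalytic function, curve selection lemma.

**AMS Subject Classification** *Primary* 49J52 ; *Secondary* 26B05, 32B20

## 1 Introduction

In nonsmooth optimization, a point $a$ is called *lower critical* for a function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ when the limiting subdifferential $\partial f(a)$ contains $0$. This condition provides small Fréchet subgradients at points near $a$, but possibly none at $a$ itself. For instance, every point of the axis $x_2=0$ is lower critical for

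$$f(x_1,x_2)=\min\{0,x_2\},$$

although $f$ has no Fréchet subgradient on that axis. So one cannot show that $f$ is constant along a path of lower critical points just by applying the chain rule to the path.

For a $C^n$ function on $\mathbb{R}^n$, the critical values form a null set by the Morse-Sard theorem [12, 14]. Whitney [16] showed that a $C^1$ function, in contrast, can vary along an arc of critical points. Bolte, Daniilidis and Lewis [2, Theorems 13 and 14] replaced smoothness by subanalyticity: if $f$ is subanalytic and continuous on its closed domain, then $f$ is constant on each connected component of its lower critical set, and its lower critical values are countable.

The earlier proofs known to us use either stratifications or families of curves.

- In [2], a path of critical points is approximated, together with its velocity, by paths that mostly run through points having small Fréchet subgradients. This takes a stratification, the wing lemma and Pawłucki's Puiseux theorem with parameters [13].
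- Ioffe [8] proves a general Sard theorem for tame set-valued mappings, using cell decomposition, induction on dimension and uniform estimates for derivatives in definable families. His separate proof of constancy on components [8, Section 6] also works with a family depending on a small parameter.
- The shortest earlier deduction we know is due to Bolte, Daniilidis, Lewis and Shiota [4]; see also [9] and [5, Theorem 3.3]. It takes a Whitney stratification of the graph, proves that subgradients project onto the gradients along the strata, and applies the classical Morse-Sard theorem on each stratum. The passage from nearby points to the critical point is supplied by Whitney's condition (a), so the difficulty is carried by the existence theorem for such stratifications. This method also handles Clarke critical points, which are not treated in [2] or here.

We follow a single curve that leaves the level set of a given point, and never consider paths of critical points. Suppose that $f(a)=0$, and that points of the graph arbitrarily close to $(a,0)$ carry a Fréchet subgradient of norm less than $|f|$. Curve selection then gives a path starting at $(a,0)$ whose height $h$ becomes nonzero at once and satisfies $|\dot h|\le L|h|$. No such function exists. This proves (Lemma 6):

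> If $f$ is subanalytic, then $|f(x)-f(a)|\le\|x^*\|$ whenever $x^*\in\partial f(x)$ and $(x,f(x))$ is close enough to $(a,f(a))$.

The Morse-Sard theorem (Theorem 7) follows by taking $x^*=0$.

The ingredients have clear precedents. The inequality above is a Łojasiewicz inequality with exponent $1$, and [2, Theorem 15] already notes that a Łojasiewicz inequality implies the Sard property. For smooth functions, testing a gradient inequality along curves is classical. It is the standard proof of the Bochnak-Łojasiewicz inequality [1], for which see [11, Lemma 4.3] and [15, Lemma 2.2.8], and Lemma 6 is a nonsmooth adaptation of that argument. Curves through points of small gradient or subgradient are also central to [10], [3] and [5]. In the nonsmooth papers [3] and [5], however, a Sard theorem is an input to the curve argument. The contribution of this note is to observe that exponent $1$ needs no such input and already gives the whole theorem.

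## 2 Preliminaries

Subsection 2.1 states the two facts about subanalytic sets on which the proof rests; both can be found in van den Dries-Miller [7] or Valette [15]. Subsection 2.2 contains only definitions, for which we refer to [2].

### 2.1 Tools from subanalytic geometry

**Definition 1 (subanalyticity)** A subset of $\mathbb{R}^m$ is *semianalytic* if, near each point of $\mathbb{R}^m$, it is a finite union of sets given by finitely many real-analytic equations and strict inequalities. It is *subanalytic* if, near each point of $\mathbb{R}^m$, it is the projection of a bounded semianalytic subset of some $\mathbb{R}^m\times\mathbb{R}^k$. A function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, with domain $\operatorname{dom}f=\{x:f(x)<+\infty\}$, is *subanalytic* if

$$\operatorname{Gr}f=\{(x,f(x)):x\in\operatorname{dom}f\}$$

is a subanalytic subset of $\mathbb{R}^{n+1}$.

Bounded subanalytic sets and semialgebraic sets belong to the class of *globally* subanalytic sets. This class consists of subanalytic sets and is stable under finite unions, products, projections and, by Gabrielov's theorem, complements. We use this in the following customary form.

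**Proposition 2 (stability)** (e.g. [7], [15, Theorem 1.8.8 and Section 2.1]) *Suppose that a subset of $\mathbb{R}^m$ is defined by a finite formula built from membership in bounded subanalytic sets, semialgebraic conditions, logical connectives and quantifiers over real variables. Then it is subanalytic.*

**Proposition 3 (curve selection)** (e.g. [7, 1.17], [15, Lemma 2.2.3]) *Let $A\subset\mathbb{R}^m$ be bounded and subanalytic, and let $p\in\operatorname{cl}A\setminus A$. Then there is a $C^1$ path $z:[0,1]\to\mathbb{R}^m$ with $z(0)=p$ and $z(t)\in A$ for all $t\in(0,1]$.*

The path can even be taken real-analytic, but this will not be needed.

### 2.2 Notions from variational analysis

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be any function.

**Definition 4 (subdifferentials)** Let $x\in\operatorname{dom}f$.

(i). A vector $x^*$ belongs to the *Fréchet subdifferential* $\hat\partial f(x)$ if, for every $\eta>0$,

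$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\eta\|y-x\|\qquad\text{for all } y \text{ in some neighborhood of } x. \tag{1}$$

(ii). A vector $x^*$ belongs to the *limiting subdifferential* $\partial f(x)$ if there are $x_k\in\operatorname{dom}f$ and $x_k^*\in\hat\partial f(x_k)$ with $(x_k,f(x_k),x_k^*)\to(x,f(x),x^*)$.

Outside $\operatorname{dom}f$ both subdifferentials are empty.

**Definition 5 (lower critical points)** The set of *lower critical points* of $f$ is $L\text{-}\operatorname{crit}f=\{x:0\in\partial f(x)\}$. The elements of $f(L\text{-}\operatorname{crit}f)$ are the *lower critical values*.

## 3 Main results

All the work is in the following lemma.

**Lemma 6** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be subanalytic and let $a\in\operatorname{dom}f$. Then there is an open ball $W\subset\mathbb{R}^{n+1}$ centered at $(a,f(a))$ such that*

$$|f(x)-f(a)|\le\|x^*\|\qquad\text{whenever }(x,f(x))\in W\text{ and }x^*\in\partial f(x). \tag{2}$$

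**Proof.** After a translation, $a=0$ and $f(a)=0$. Let $G$ be the intersection of $\operatorname{Gr}f$ with the open unit ball of $\mathbb{R}^{n+1}$. Let $A$ be the set of points $(x,\lambda)\in G$ such that $\lambda\ne0$ and

$$\exists\, r>0\quad\forall\,(y,\mu)\in G:\qquad\|y-x\|<r\ \Longrightarrow\ \lambda-\mu\le|\lambda|\,\|y-x\|. \tag{3}$$

The set $A$ is bounded, does not contain the origin, and is subanalytic by Proposition 2.

We claim that the origin is not in $\operatorname{cl}A$. Otherwise Proposition 3 gives a $C^1$ path $(\gamma,h):[0,1]\to\mathbb{R}^n\times\mathbb{R}$ which starts at the origin and lies in $A$ for $t>0$. Put $L=\max_{[0,1]}\|\dot\gamma\|$ and fix $t\in(0,1)$. For $s$ close to $t$, condition (3) at the point $(\gamma(t),h(t))$, applied with $(y,\mu)=(\gamma(s),h(s))$, yields

$$h(t)-h(s)\le|h(t)|\,\|\gamma(s)-\gamma(t)\|\le L\,|h(t)|\,|s-t|.$$

Dividing by $|s-t|$ and letting $s\to t$ from each side, we obtain

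$$|\dot h(t)|\le L\,|h(t)|.$$

Since $h$ does not vanish on $(0,1)$, the function $\log|h|$ is $L$-Lipschitz there, hence bounded. But $h(t)\to0$ as $t\to0$. This contradiction proves the claim.

Now let $W$ be an open ball centered at the origin, of radius less than $1$ and disjoint from $A$. Let $(x,f(x))\in W$ and $x^*\in\hat\partial f(x)$. If $\|x^*\|<|f(x)|$, then $f(x)\neq 0$, and (1) with $\eta=|f(x)|-\|x^*\|$ gives

$$f(x)-f(y)\le|f(x)|\,\|y-x\|\qquad\text{for all } y \text{ near } x.$$

Thus $(x,f(x))\in A$, contrary to the choice of $W$. Hence (2) holds for Fréchet subgradients. As $W$ is open, it extends to limiting subgradients by passing to the limit in Definition 4(ii). $\diamond$

The next statement contains [2, Theorem 14], and therefore also its globally subanalytic case [2, Theorem 13].

**Theorem 7 (nonsmooth Morse-Sard theorem)** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be subanalytic.*

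*(i) If $f|_{\operatorname{dom}f}$ is continuous, then the restriction of $f$ to $L\text{-}\operatorname{crit}f$ is locally constant. In particular, $f$ is constant on each connected component of $L\text{-}\operatorname{crit}f$.*

*(ii) The set $f(L\text{-}\operatorname{crit}f)$ is at most countable.*

**Proof.** Let $\Gamma=\{(x,f(x)):x\in L\text{-}\operatorname{crit}f\}$, and let $\pi:\Gamma\to\mathbb{R}$ be the last coordinate. Lemma 6 with $x^*=0$ says that $\pi$ is locally constant.

Under the hypothesis of (i), the map $x\mapsto(x,f(x))$ from $L\text{-}\operatorname{crit}f$ to $\Gamma$ is continuous. Its composition with $\pi$, which is the restriction of $f$, is therefore locally constant. This proves (i).

The nonempty fibers of $\pi$ are pairwise disjoint open subsets of the separable metric space $\Gamma$, so there are at most countably many of them. This proves (ii). $\diamond$

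**Remark 1** Continuity cannot be dropped from (i). The function on $\mathbb{R}$ equal to $0$ for $x\le0$ and to $1$ for $x>0$ is semialgebraic and lower semicontinuous, and every point of $\mathbb{R}$ is lower critical for it.

**Remark 2** The two-sided Sard property of [2, Remark 6] also follows. Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuous and subanalytic, and set $\operatorname{crit}f=L\text{-}\operatorname{crit}f\cup L\text{-}\operatorname{crit}(-f)$. By Theorem 7(ii) for $f$ and $-f$, the set $f(\operatorname{crit}f)$ is at most countable. The image of a connected component of $\operatorname{crit}f$ is thus a countable interval, that is, a point.

**Remark 3** Differentiability of the path at $t=0$ is only a convenience; a continuous subanalytic path is enough. By the monotonicity theorem [7, 4.1], such a path is $C^1$ with monotone coordinates on some interval $(0,\varepsilon)$, so $\int_0^\varepsilon\|\dot\gamma\|\,dt<\infty$. The same difference quotients give $|\dot h|\le|h|\,\|\dot\gamma\|$, and $\log|h|$ is again bounded on $(0,\varepsilon)$. In this form the proof applies to any function definable in an o-minimal structure on the real field.

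**Remark 4** Condition (3) is a bound on the local rate of descent, in the spirit of the slope of De Giorgi, Marino and Tosques [6], which Ioffe also uses in [8]. Because it is stated on a bounded piece of the graph, we never need to know that $\partial f$ or $L\text{-}\operatorname{crit}f$ is subanalytic.
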